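# Statistical inference for the number of modes in deconvolution with unknown symmetric unimodal errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which peaks of a univariate density of noisy observations must come from modes of the target density, if the additive, independent errors are only known to have symmetric unimodal densities. The contrast of a peak is its height divided by that of the higher adjacent valley. We prove that one peak of contrast above 3, two consecutive peaks of contrast above 2.1150…, or three consecutive peaks of contrast above 2 force a mode of the target in the interval which they span. All three constants are sharp, already for finite scale mixtures of normal errors. If the target has at most $k$ modes in a bounded interval, the largest possible number of peaks of contrast above $\rho$ in that interval is $\infty$, $3k+2$, $2k+1$ or $k$, with transitions at the three constants. This yields finite-sample lower confidence bounds for the number of modes. They need no working model for the errors, no bound on their variance and no auxiliary sample, and each observation may have its own symmetric unimodal error density. We also solve the counting problem on the whole line for log-concave errors, and show that no contrast suffices for general unimodal errors.

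## 1. Introduction

In a statistical inverse problem, the data carry information on a function $g=Kf$, while the scientific question concerns $f$. Often this question is qualitative, and a basic example is whether $f$ has several modes. In density deconvolution one observes $Y=X+\epsilon$, so that $g=f*\psi$, where $\psi$ is the density of the error.

Bissantz and Holzmann [4] test for the number of modes in this model and apply their test to the velocities of galaxies. They point out that in practice $\psi$ is hard to determine, and that one may know little beyond its unimodal shape and approximate variance. They therefore substitute a Laplace density. This choice is supported by a result on estimation risk [19], which says nothing about the level of a test. Inference under an uncertain operator is among the problems they leave open.

Subsequent work on shape inference in deconvolution has continued to assume that $\psi$ is known. This applies to the critical bandwidth test [1], to multiscale methods [12, 22] and to a recent test for concavity [3]. Methods for unknown $\psi$ rely on replicated or auxiliary measurements [8, 17], or on assumptions about $f$ which restore identifiability [7].

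Here we assume only that $\psi$ is symmetric and unimodal. This covers normal, Laplace, uniform, Student and symmetric stable errors of any scale. The class is closed under mixing, so it also covers measurements of unequal and unknown precision. The density $f$ is then not identified, and the errors can turn one mode into arbitrarily many. Nevertheless, the spurious modes obey universal restrictions, and we determine exactly how many peaks of a given contrast the errors can produce in a bounded region of interest. To our knowledge, this gives the first confidence bounds for the number of modes which are valid over the whole class.

In section 2 we review the classical results on modes and convolution and state the main theorem. The upper bounds are proved in section 3. Section 4 contains the extremal examples and the results for two other error classes. In section 5 we construct confidence statements for density deconvolution and for inverse regression, and section 6 discusses the scope of the results.

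## 2. Peaks and modes under convolution

### 2.1. Definitions and classical results

Let $G$ be a non-negative function, $I$ an interval and $\rho\geqslant1$. A *chain of $m$ $\rho$-peaks* of $G$ in $I$ consists of points
$$y_0<x_1<y_1<\dots<x_m<y_m$$
of $I$ such that
$$G(x_i)>\rho\max\{G(y_{i-1}),G(y_i)\},\qquad i=1,\dots,m. \tag{1}$$
Let $P_\rho(G;I)$ be the supremum of all such $m$. Then $P_1(G;I)$ is the number of modes of $G$ in $I$, where a flat top is counted once. For $\rho>1$ we count only the prominent modes. This is the idea of topological persistence [13], applied to $\log G$.

The count $P_\rho$ is superadditive over disjoint intervals. Indeed, two chains can be concatenated by keeping the lower of the two adjacent valleys.

If $\psi$ is a Pólya frequency function, such as a normal or Laplace density, convolution with $\psi$ never increases the number of modes [23]. For the normal density this is the causality property of scale space [5], on which Silverman's test is based [24]. It fails for other common kernels [15].

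Log-concave densities are exactly those which preserve unimodality [16], and the convolution of two symmetric unimodal densities is unimodal [25]. Without symmetry the latter statement is false [6], and any number of modes can appear [21], although a weaker form of unimodality survives [20]. See [9] for an overview. None of these results bounds the number of prominent spurious modes under a general symmetric unimodal error density.

Let $\mathcal S$ be the class of probability densities which are even and nonincreasing on $(0,\infty)$. If all we know is that $\psi\in\mathcal S$, modes which are invisible in $g$ cannot be recovered. In fact, the target density $g$ with $N(0,\sigma^2)$ errors gives a sample whose law converges in total variation, as $\sigma\to0$, to that of a sample from $g$. Hence a valid $(1-\alpha)$ lower confidence bound exceeds the number of modes of $g$ with probability at most $\alpha$. The problem is therefore to decide which peaks of $g$ can be trusted.

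### 2.2. The main theorem

Set
$$\rho_1=3,\qquad \rho_2=2.1150\ldots,\qquad \rho_3=2,$$
where $\rho_2$ is the unique solution in $(2,3)$ of
$$(\rho-1)^3(5-\rho)=4. \tag{2}$$

**Theorem 1.**

*(a) Let $\psi\in\mathcal S$, let $f:\mathbb R\to[0,\infty)$ be Borel measurable, and let $\lambda\geqslant1$ and $j\in\{1,2,3\}$. If $y_0<x_1<\dots<y_j$ is a chain of $j$ $\lambda\rho_j$-peaks of $g=f*\psi$, then $f$ has a $\lambda$-peak in $(y_0,y_j)$. Consequently, for every interval $I$,*
$$P_\lambda(f;I)\geqslant\left\lfloor P_{\lambda\rho_j}(g;I)/j\right\rfloor. \tag{3}$$

*(b) Let $I$ be a bounded open interval and $k\geqslant0$. Then*
$$\sup P_\rho(f*\psi;I)=\begin{cases}\infty,&1\leqslant\rho<2,\\ 3k+2,&2\leqslant\rho<\rho_2,\\ 2k+1,&\rho_2\leqslant\rho<3,\\ k,&\rho\geqslant3,\end{cases} \tag{4}$$
*where the supremum is over all $\psi\in\mathcal S$ and all densities $f$ with at most $k$ modes in $I$. The supremum is unchanged if $f$ is required to be a step function and $\psi$ a finite mixture of centred normal densities.*

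For $j=1$, inequality (3) reads $P_{3\lambda}(f*\psi;I)\leqslant P_\lambda(f;I)$. Thus every symmetric unimodal kernel is causal up to a factor of 3 in contrast.

The interval $I$ plays the role of the region of interest in [4], and nothing is assumed about $f$ outside it. If modes are counted on the whole line, the bounds improve.

**Corollary 1.** *Let $M(k,\rho)$ be the supremum of $P_\rho(f*\psi;\mathbb R)$ over all $\psi\in\mathcal S$ and all densities $f$ with at most $k\geqslant1$ modes on $\mathbb R$. Then $M(k,\rho)$ equals $\infty$ for $1\leqslant\rho<2$, equals $2k-1$ for $\rho_2\leqslant\rho<3$, and equals $k$ for $\rho\geqslant3$. For $2\leqslant\rho<\rho_2$,*
$$\max(1,3k-3)\leqslant M(k,\rho)\leqslant3k-2 .$$

In particular, a valley which is less than half as high as the peaks on both sides of it excludes a unimodal $f$, and the factor one half is sharp.

The constants arise as follows. At the edge of a plateau of $f$, half of the mass is smoothed away, which explains the value 2. A distant mass together with a wide error component can add a rising background, which raises 2 to 3. Two such peaks require two plateaus, one on each side of a valley of $f$. Both are blurred by the same $\psi$, and this constraint leads to (2).

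## 3. Symmetric unimodal errors: upper bounds

### 3.1. Decomposition into layers

To prove theorem 1(a), suppose that $f$ has no $\lambda$-peak in $J=(y_0,y_j)$. We shall derive a contradiction.

The function $\min(f,M)$ has no $\lambda$-peak in $J$ either, and by monotone convergence the chain of $g$ persists for large $M$. So we may assume that $f$ is bounded. Put $f_0=f$ outside $J$ and
$$f_0(x)=\max\Big\{\inf_{y_0<u\leqslant x}f(u),\ \inf_{x\leqslant u<y_j}f(u)\Big\},\qquad x\in J.$$
Then $f_0\leqslant f\leqslant\lambda f_0$, so the given points form a chain of $\rho_j$-peaks of $f_0*\psi$. On $J$, the function $f_0$ is the maximum of a nonincreasing and a nondecreasing function. Replacing $f$ by $f_0$, we may therefore assume that $\lambda=1$ and that, for some $a\in[y_0,y_j]$, $f$ is nonincreasing on $(y_0,a)$ and nondecreasing on $(a,y_j)$.

Write $f$ on each of these two intervals as the integral of the indicators of its level sets. This represents $g$ on $[y_0,y_j]$ as an integral, with respect to a positive measure, of *left components*
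$$L(x)=\psi(x-u)\quad(u<y_0),\qquad L=1_{[y_0,w]}*\psi\quad(y_0<w\leqslant a),$$
and *right components*
$$R(x)=\psi(x-u)\quad(u>y_j),\qquad R=1_{[w',y_j]}*\psi\quad(a\leqslant w'<y_j).$$
We call the components which come from indicators *layers*. A homogeneous linear inequality between finitely many function values holds for $g$ if it holds for all components.

Let $\Psi(x)=\int_0^x\psi$. This function is odd and nondecreasing, and it is concave and subadditive on $[0,\infty)$. We have
$$(1_{[b,b']}*\psi)(x)=\Psi(x-b)+\Psi(b'-x).$$

**Lemma 1.** *Every left component $L$ has the following properties.*

*(i) Its positive variation on $[y_0,\infty)$ is at most $L(y_0)$. In particular, $L\leqslant2L(y_0)$ there.*

*(ii) If $y_0\leqslant y<x$ and $x\geqslant a$, then $L(x)\leqslant L(y)$.*

*The reflected statements hold for right components.*

*Proof.* The function $\psi(\cdot-u)$ is nonincreasing on $[y_0,\infty)$, so only layers need to be considered. A layer of length $\ell=w-y_0$ increases up to the midpoint of $[y_0,w]$ and decreases afterwards. It equals $\Psi(\ell)$ at both $y_0$ and $w$, and its maximum is $2\Psi(\ell/2)\leqslant2\Psi(\ell)$. Since $w\leqslant a$, both claims follow. □

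We shall also need that, for $0\leqslant m\leqslant\ell$,
$$\int_m^{m+\ell}\psi\ \leqslant\ \int_m^\ell\psi+\int_{\ell-m}^\ell\psi\ =\ 2\Psi(\ell)-\Psi(m)-\Psi(\ell-m). \tag{5}$$
Here $\Psi(m)+\Psi(\ell-m)$ is the value of a layer of length $\ell$ at an interior point at distance $m$ from one of its ends. The left-hand side bounds its value at any exterior point at distance at least $m$ from the interval.

### 3.2. One peak and three peaks

Let $j=1$. By reflection we may assume that $x_1\leqslant a$. Lemma 1 gives $L(x_1)\leqslant2L(y_0)$ and $R(x_1)\leqslant R(y_1)$. Hence
$$g(x_1)\leqslant2g(y_0)+g(y_1),$$
which contradicts (1) with $\rho=3$.

Next suppose that $j\geqslant2$ and $x_2\leqslant a$. By lemma 1,
$$L(x_1)-L(y_0)+L(x_2)-L(y_1)\leqslant L(y_0),\qquad R(x_1)+R(x_2)\leqslant R(y_1)+R(y_2).$$
Therefore
$$g(x_1)+g(x_2)\leqslant2g(y_0)+g(y_1)+g(y_2), \tag{6}$$
which contradicts (1) for every $\rho\geqslant2$. For $j=3$ we can always arrange $x_2\leqslant a$ by reflection, so this case is settled as well.

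### 3.3. Two peaks

For $\rho\in[2,3]$ write $\tau=\rho-2$ and $\kappa=\rho-1$, and define
$$Q_\tau(q)=2q^2-(1+\tau^2)q+\tau(1+\tau). \tag{7}$$
The discriminant of $Q_\tau$ is $4-(\rho-1)^3(5-\rho)$. It is positive for $\rho<\rho_2$ and vanishes at $\rho_2$. In this subsection $\rho=\rho_2$, so that $Q_\tau\geqslant0$.

By reflection we may assume that $x_1+x_2\leqslant2a$. In view of (6) we may also assume that $x_1<a<x_2$. For $s\in[0,1]$ put
$$\Lambda_s(G)=\kappa\big(G(x_1)-\rho G(y_0)\big)+G(x_2)-sG(y_1)-(\rho-s)G(y_2).$$
By (1), $\Lambda_s(g)>0$ for every $s$. We shall find an $s$, depending on $\psi$ and on the points, for which $\Lambda_s\leqslant0$ on all components.

*Step 1: monotone components.* If $G\geqslant0$ is nonincreasing along the five points, then
$$\Lambda_s(G)\leqslant(1-\kappa^2)G(y_0)\leqslant0.$$
If it is nondecreasing along them, then
$$\Lambda_s(G)\leqslant(\kappa-s)\big(G(y_1)-G(y_2)\big)\leqslant0.$$
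For every $s$, this disposes of the components $\psi(\cdot-u)$ and of the right layers with $w'\geqslant x_2$.

*Step 2: left layers and the choice of $s$.* For $L=1_{[y_0,w]}*\psi$ set
$$A=L(y_0),\qquad z=2A-L(x_1),\qquad c=L(y_2),\qquad e=L(x_2)-c,\qquad \Delta=L(y_1)-c .$$
Lemma 1 gives $z\geqslant0$ and $0\leqslant e\leqslant\Delta$. Moreover,
$$\Lambda_0(L)=e-\kappa(\tau A+z+c),\qquad \Lambda_s(L)=\Lambda_0(L)-s\Delta. \tag{8}$$
Call $L$ *active* if $\Lambda_0(L)>0$, and in this case put $s(L)=\Lambda_0(L)/\Delta\in(0,1]$. Let $s$ be the supremum of $s(L)$ over all active layers, or $s=0$ if there are none. Then $\Lambda_s\leqslant0$ on all left layers.

An active layer satisfies $z<e\leqslant L(x_2)$. This forces $w>x_1$, since otherwise $z\geqslant A\geqslant L(x_2)$. Write $\ell=w-y_0$, $m=x_1-y_0$ and $d=x_2-w$. If $d\geqslant m$, then (5) would give $L(x_2)\leqslant z$. Hence $d<m$, and (5) now gives $\int_\ell^{\ell+d}\psi\leqslant z$. Since $A=\Psi(\ell)$ and $e\leqslant\Psi(d+\ell)-\Psi(d)$, every active layer satisfies
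$$d<x_1-y_0,\qquad \Psi(d)+e\leqslant A+z. \tag{9}$$

*Step 3: right layers at $s=0$.* For $R=1_{[w',y_2]}*\psi$ with $a\leqslant w'<x_2$ set
$$A'=R(y_2),\qquad z'=2A'-R(x_2),\qquad \Delta'=A'-R(y_1).$$
Then
$$\Lambda_0(R)=\kappa\big(R(x_1)-\rho R(y_0)\big)-\tau A'-z',\qquad \Lambda_s(R)=\Lambda_0(R)+s\Delta'. \tag{10}$$
We have $w'-x_1\geqslant x_2-w'$, so (5) gives $R(x_1)\leqslant z'$. Also $R(x_1)\leqslant A'$ by lemma 1. Since $\kappa=1+\tau$, it follows that $\Lambda_0(R)\leqslant0$.

If $s=0$ or $\Delta'\leqslant0$, we conclude that $\Lambda_s(R)\leqslant0$. It remains to show, for $\Delta'>0$ and every active $L$, that
$$s(L)\leqslant-\Lambda_0(R)/\Delta'. \tag{11}$$

*Step 4: comparison of a left and a right layer.* Fix such a pair, and recall that $x_1<w\leqslant w'<x_2$. By the monotonicity and concavity of $\Psi$,
$$e\leqslant\Psi(y_2-w)-\Psi(x_2-w)\leqslant\Psi(y_2-u)-\Psi(x_2-u),\qquad w\leqslant u\leqslant x_2. \tag{12}$$
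For $u=w'$ the right-hand side is $A'-\Psi(x_2-w')\leqslant z'$. Hence $e\leqslant z'$. The reflected argument gives $R(x_1)-R(y_0)\leqslant z$. From (10) we obtain
$$-\Lambda_0(R)\geqslant\tau A'+e-\kappa z. \tag{13}$$
Since $R\geqslant A'$ on $[w',y_2]$ and $\Delta'>0$, we have $y_1<w'$. Thus
$$R(y_1)=\Psi(y_2-y_1)-\Psi(w'-y_1),\qquad \Delta'\leqslant\Psi(w'-y_1). \tag{14}$$

Suppose first that $y_1<w$. By (9), $w'-w\leqslant d<y_1-y_0$. So (14) and subadditivity give
$$\Delta'\leqslant\Psi(w-y_1)+\Psi(y_1-y_0)=L(y_1).$$
As $L$ is active, $0<e-\kappa z\leqslant L(y_1)$. Therefore
$$s(L)\leqslant\frac{e-\kappa z-c}{L(y_1)-c}\leqslant\frac{e-\kappa z}{L(y_1)}\leqslant\frac{e-\kappa z}{\Delta'},$$
and (11) follows from (13).

Now suppose that $w\leqslant y_1$, and put $T=\Delta'+e$. By (14), $\Delta'\leqslant\Psi(d)$, so (9) gives $T\leqslant A+z$. Taking $u=y_1$ in (12) and using (14) gives $e\leqslant R(y_1)$, that is, $T\leqslant A'$. In view of (8), (13) and $\Delta\geqslant e$, it suffices to prove
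$$1-\frac{\kappa\big(\tau T+(1-\tau)z\big)}{e}\ \leqslant\ \frac{\tau T+e-\kappa z}{T-e} \tag{15}$$
for $0\leqslant z\leqslant e<T$.

Both sides of (15) are affine in $z$, so we check the endpoints. At $z=e$ the left-hand side is $\tau^2-\kappa\tau T/e<0$, while the right-hand side is $\tau$. At $z=0$, with $q=e/T$, the inequality becomes
$$(q-\kappa\tau)(1-q)\leqslant q(\tau+q),$$
which is exactly $Q_\tau(q)\geqslant0$.

This proves (11). Hence $\Lambda_s(g)\leqslant0$, which is the required contradiction.

### 3.4. Counting modes

A chain of $m$ peaks contains $\lfloor m/j\rfloor$ chains of $j$ peaks whose open spans are disjoint. By superadditivity this gives (3), and the proof of theorem 1(a) is complete. For $\lambda=1$ we obtain $m\leqslant jk+j-1$, which is the upper bound in (4).

For corollary 1, consider a chain of $m\geqslant2$ $\rho_j$-peaks on $\mathbb R$. If $f$ were nondecreasing on $(-\infty,y_1)$, the reflected form of lemma 1(i) would give $g(x_1)\leqslant2g(y_1)$. So it is not, and since $f$ is integrable it has a mode in $(-\infty,y_1)$. Likewise it has one in $(y_{m-1},\infty)$. The remaining peaks force $\lfloor(m-2)/j\rfloor$ modes in between. Hence
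$$m\leqslant j(k-1)+1,$$
which gives the upper bounds in the corollary.

## 4. Extremal examples and other error classes

### 4.1. Two operations

Contrasts are unaffected by the normalization of $f$ and $\psi$, which we therefore ignore. We work with functions
$$G=f*\psi+E,\qquad E(x)=\sum_ic_i\mathrm e^{\beta_ix}. \tag{16}$$
Here $f\geqslant0$ is a right-continuous step function with compact support, and $\psi$ is a finite positive combination of centred normal densities. The sum is finite, possibly empty, with $c_i,\beta_i>0$.

The first operation inserts a small copy of $G^\circ=f^\circ*\psi^\circ+E^\circ$ at a point $b$.

**Lemma 2.** *For $\eta,h>0$ define $\tilde G$ as in (16) by*
$$\tilde f=f+\eta^{-2}f^\circ\Big(\frac{\cdot-b}{h}\Big),\qquad\tilde\psi=\psi+\frac\eta h\,\psi^\circ\Big(\frac\cdot h\Big),\qquad\tilde E=E+\eta^{-1}E^\circ\Big(\frac{\cdot-b}{h}\Big).$$
*Let first $h\to0$ and then $\eta\to0$. Then $\eta\tilde G(b+hx)\to G^\circ(x)$ for every $x$. Moreover, $\tilde G(x)\to G(x)$ for $x<b$, and also for $x>b$ if $E^\circ=0$.*

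*Proof.* Expanding the convolution gives
$$0\leqslant\tilde G(x)-G(x)-\eta^{-1}G^\circ\Big(\frac{x-b}h\Big)\leqslant\eta\|f\|_\infty\|\psi^\circ\|_1+\eta^{-2}h\|\psi\|_\infty\|f^\circ\|_1 .$$
The function $G^\circ$ vanishes at $-\infty$, and also at $+\infty$ if $E^\circ=0$. □

Since (1) consists of finitely many strict inequalities, insertion preserves the old peaks on the relevant side or sides of $b$, and adds those of $G^\circ$.

The second operation produces $E$ from a single distant mode.

**Lemma 3.** *Let $M=\exp(D^{3/2})$ and*
$$\tilde f=f+M1_{[D,D+1)},\qquad\tilde\psi(x)=\psi(x)+\sum_i\omega_i\mathrm e^{-\beta_ix^2/(2D)},\qquad \omega_i=\frac{c_i\mathrm e^{\beta_iD/2}}{M\int_0^1\mathrm e^{-\beta_iu}\,\mathrm du}.$$
*As $D\to\infty$, we have $\tilde f*\tilde\psi\to G$ pointwise and $(\tilde f*\tilde\psi)(D)\to\infty$.*

*Proof.* We have $\omega_i\to0$. Since $\psi$ has Gaussian tails, $M\int_0^1\psi(D+u-x)\,\mathrm du\to0$. Finally,
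$$M\omega_i\int_0^1\mathrm e^{-\beta_i(D+u-x)^2/(2D)}\,\mathrm du\to c_i\mathrm e^{\beta_ix}.$$
The value at $D$ is at least $M\int_0^1\psi$. □

### 4.2. Sharpness for scale mixtures of normal errors

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. In the following examples $t\to\infty$.

**Example 1** (contrast 2). Take $f=1_{[0,2t)}$, $\psi=2\varphi_1$ and $E=0$. The values of $G$ at $0,t,2t$ tend to $1,2,1$.

**Example 2** (contrast 3). Take $f=1_{[-t^3,0)}$, $\psi=2\varphi_1$ and $E(x)=\mathrm e^{x/t^2}$. The values of $G$ at $-t^3,-t,t$ tend to $1,3,1$.

**Example 3** (contrast $\rho_2$). Let $2\leqslant\rho<\rho_2$, and put $\tau=\rho-2$, $q=(1+\tau^2)/4$ and $B=q/(1-q)$. Take
$$f=1_{[-t^5,-t)}+B1_{[t,t^3)},\qquad\psi=2(1-q)\varphi_1+2q\varphi_{t^2},\qquad E(x)=\gamma\mathrm e^{x/t^4}.$$
The values of $G$ at $-t^5,-t^3,0,2t,t^3$ tend to
$$1,\qquad2+\gamma,\qquad q(1+B)+\gamma,\qquad q(1+B)+2(1-q)B+\gamma,\qquad B+\gamma .$$
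The last three limits equal $B+\gamma$, $B+\gamma+2q$ and $B+\gamma$. Our $q$ minimizes (7), so $Q_\tau(q)<0$, which is equivalent to $2q>(\rho-1)(B+\tau)$. Also $B+\tau<1$. For $\gamma$ slightly larger than $\tau$ and $t$ large, we therefore have a chain of two $\rho$-peaks.

In each example, call the interval between the first and the last point the *base*. The function $f$ vanishes outside the base and has no mode in its interior. By continuity we may move the two outer points of the chain into the interior of the base.

*Proof of the lower bounds in theorem 1(b).* By an affine change of variable, any bounded interval may serve as $I$.

For $\rho<2$, start from example 1 and insert further copies of it at $b=0$. Each insertion adds a $\rho$-peak, while $f$ remains nonincreasing on $[0,\infty)$. Hence the supremum is infinite, even for $k=0$.

For $2\leqslant\rho<3$, use example 2, or example 3 if $\rho<\rho_2$. Start from one copy and insert $k$ further copies in turn, each with the left end of its base at the right end of the previous base. Let $I$ be the interior of the union of the bases. Then insert a copy of example 1 at each of the $k$ junctions. This puts a tall, narrow step on the first plateau of the following copy. It creates one more $\rho$-peak at each junction and preserves the others.

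The resulting $f$ has exactly $k$ modes in $I$, namely these tall steps. The function $G$ has a chain of $(k+1)+k$ or $2(k+1)+k$ peaks, respectively. Lemma 3 removes $E$ without changing $f$ on $I$.

For $\rho\geqslant3$, take $k$ separated plateaus and normal errors of small variance. □

*Proof of the lower bounds in corollary 1.* The examples for $\rho<2$ and $\rho\geqslant3$ apply unchanged, and $M(1,\rho)\geqslant1$ is trivial. For $k\geqslant2$ and $2\leqslant\rho<3$, join $k-1$ copies of example 2 and put a tall step at the left end of each base. The distant step in lemma 3 supplies the $k$th mode and one more peak, giving $2k-1$ peaks. If $\rho<\rho_2$, use example 3 for the first $k-2$ copies, which gives $3k-3$ peaks. □

### 4.3. Log-concave and general unimodal errors

The next result shows how the answer changes with the error class. In particular, symmetry cannot be dropped from theorem 1.

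**Theorem 2.** *Let $\rho>1$ and $k\geqslant1$, and let $f$ range over all densities with at most $k$ modes on $\mathbb R$.*

*(a) If $\psi$ ranges over all log-concave densities, then*
$$\sup P_\rho(f*\psi;\mathbb R)=1+(k-1)\left\lceil\frac1{\rho-1}\right\rceil .$$
*The supremum is attained for uniform errors.*

*(b) If $\psi$ ranges over all unimodal densities, the supremum is infinite.*

*Proof.* (a) Cutting $f$ at its antimodes writes it as a sum of at most $k$ unimodal functions. The convolution of a unimodal with a log-concave density is unimodal [16]. Hence $g$ is also such a sum, and we denote the modes of its summands by $\mu_1\leqslant\dots\leqslant\mu_k$. The variation argument which follows is familiar from the theory of unimodal decompositions [2, 14].

At most $k$ peaks of a chain contain some $\mu_l$ in their open span. Every other peak lies in some $[\mu_l,\mu_{l+1}]$, since $g$ is monotone on either side of $[\mu_1,\mu_k]$. On such an interval $g=g_\uparrow+g_\downarrow$, where the summands are non-negative and, respectively, nondecreasing and nonincreasing. If the interval contains $m\geqslant1$ peaks and $y_r$ is the lowest of their valleys, then
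$$g(y_r)=g_\uparrow(y_r)+g_\downarrow(y_r)\geqslant\sum_{i\leqslant r}\big(g(x_i)-g(y_{i-1})\big)+\sum_{i>r}\big(g(x_i)-g(y_i)\big)>m(\rho-1)g(y_r).$$
So $m<1/(\rho-1)$, which proves the upper bound.

For the converse let $m=\lceil1/(\rho-1)\rceil-1$ and $H>\rho m$. We build nonincreasing functions $f_0,\dots,f_{k-1}$ on $[0,\infty)$ from the following list of masses. First assign a mass $H$ to $f_0$. Then, for $l=1,\dots,k-1$, assign $2m$ unit masses alternately to $f_l$ and $f_{l-1}$, followed by a mass $H$ to $f_l$. Spread the $i$th mass of the list uniformly over $[0,t^i)$, and let $W$ exceed all these lengths.

The function $f=\sum_lf_l(\cdot-lW)$ has $k$ modes. For $\psi=1_{[0,W]}$ and $f_k=0$,
$$g(lW+u)=\int_0^uf_l+\int_u^Wf_{l-1},\qquad0\leqslant u\leqslant W,\quad 1\leqslant l\leqslant k.$$
In particular $g(lW)\geqslant H$. For $l<k$, let $u$ run through $2m+1$ consecutive lengths $t^i$, beginning with that of the mass $H$ in $f_{l-1}$. As $t\to\infty$, the values of $g(lW+u)$ tend to $m,m+1,m,\dots,m+1,m$. Since $m+1>\rho m$, there are $k+(k-1)m$ $\rho$-peaks.

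(b) For $f=1_{[0,2)}$ and $\psi=1_{[0,1]}$, the values of $f*\psi$ at $\delta,1,3$ are $\delta,1,0$. This is a $\rho$-peak if $0<\delta<1/\rho$. The proof of lemma 2 applies to these functions as well. Repeated insertion at $b=0$ adds arbitrarily many $\rho$-peaks, while $f$ and $\psi$ remain supported and nonincreasing on $[0,\infty)$. □

## 5. Statistical inference

### 5.1. Density deconvolution

Suppose that
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
where all $X_i$ and $\epsilon_i$ are independent. The $X_i$ have density $f$, and $\epsilon_i$ has an unknown density $\psi_i\in\mathcal S$. The average $\psi=n^{-1}\sum_i\psi_i$ belongs to $\mathcal S$, and $g=f*\psi$ is the average density of the observations.

As in [10], we aim at a lower confidence bound for the number of modes. We combine theorem 1 with simultaneous bounds for the averages of $g$ over intervals. Such bounds are a standard tool for direct observations, see [11, 18] for more refined versions.

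For a bounded interval $A$ of length $|A|>0$, let $N(A)$ be the number of observations in $A$, and set
$$\hat g(A)=\frac{N(A)}{n|A|},\qquad\bar g(A)=\frac1{|A|}\int_Ag,\qquad r_n(A)=\frac{\sqrt{\log(n(n+1)/\alpha)}+\sqrt2}{\sqrt{n|A|}} .$$
We say that $A$ *dominates* $B$ at contrast $\rho$ if
$$\sqrt{\hat g(A)}-r_n(A)>\sqrt\rho\,\Big(\sqrt{\hat g(B)}+r_n(B)\Big).$$
An interval is *$\lambda$-certified* if, for some $j\in\{1,2,3\}$, it contains disjoint intervals
$$B_0<A_1<B_1<\dots<A_j<B_j$$
such that each $A_i$ dominates $B_{i-1}$ and $B_i$ at contrast $\lambda\rho_j$. Let $\hat k_n(I)$ be the largest number of disjoint 1-certified subintervals of $I$.

**Theorem 3.**

*(a) For every $n$, every density $f$ and all $\psi_1,\dots,\psi_n\in\mathcal S$, the following holds with probability at least $1-\alpha$. For all $\lambda\geqslant1$, every $\lambda$-certified interval contains a $\lambda$-peak of $f$. In particular, $f$ has at least $\hat k_n(I)$ modes in every interval $I$.*

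*(b) On the same event, $A$ dominates $B$ at contrast $\rho$ whenever*
$$\sqrt{\bar g(A)}-\sqrt{\rho\,\bar g(B)}>2r_n(A)+2\sqrt\rho\,r_n(B). \tag{17}$$

*(c) Suppose that $f$ is bounded and all $\psi_i$ equal a fixed $\psi$. Then the probability that $\hat k_n(I)\geqslant m$ tends to one for every integer $m\leqslant\max_j\lfloor P_{\rho_j}(g;I)/j\rfloor$.*

*(d) Suppose that one of $\rho_1,\rho_2,\rho_3$ in the procedure is replaced by a smaller number, at least 1. Then, for some $f$ and some finite mixture $\psi$ of centred normal densities, an interval without a mode of $f$ is 1-certified with probability tending to one.*

*Proof.* The count $N(A)$ is a sum of independent indicators, with mean $\mu(A)=n\int_Ag$. The Chernoff exponent for a deviation to the value $x$, in either direction, is at least
$$x\log(x/\mu)-x+\mu\geqslant(\sqrt x-\sqrt\mu)^2 .$$
Hence $|\sqrt{N(A)}-\sqrt{\mu(A)}|>v$ has probability at most $2\mathrm e^{-v^2}$.

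Apply this with $v^2=\log(n(n+1)/\alpha)$ to the $n(n+1)/2$ intervals whose endpoints are $i/n$-quantiles of $g$, including $\pm\infty$. An arbitrary interval lies between two such intervals, the inner one possibly empty, whose means differ from its own by at most 2. Thus, with probability at least $1-\alpha$,
$$\Big|\sqrt{\hat g(A)}-\sqrt{\bar g(A)}\Big|\leqslant r_n(A)\qquad\text{for all }A. \tag{18}$$

On this event, domination implies $\bar g(A)>\rho\,\bar g(B)$. Choose $x_i\in A_i$ with $g(x_i)\geqslant\bar g(A_i)$ and $y_i\in B_i$ with $g(y_i)\leqslant\bar g(B_i)$. Theorem 1(a) then gives (a), and (b) is immediate from (18).

In (c), $g$ is continuous. The points of a finite chain can therefore be replaced by small fixed intervals, with two disjoint intervals at each valley that is shared by two groups of $j$ peaks. The law of large numbers completes the argument. Applied to the examples of section 4.2 with $k=0$, the same reasoning gives (d). □

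Condition (17) involves only the sampling error of a histogram, since no inversion of the operator takes place.

If the null hypothesis is that $f$ is unimodal on $\mathbb R$, corollary 1 yields a particularly simple test of level $\alpha$. It rejects if there are intervals $A<B<A'$ such that both $A$ and $A'$ dominate $B$ at contrast 2.

### 5.2. Inverse regression

Theorem 1(a) does not require $f$ to be integrable. It therefore applies to the model
$$Y_i=(\psi*\theta)(z_i)+\xi_i,\qquad z_1<\dots<z_n,$$
where $\theta\geqslant0$ is bounded, possibly periodic, and the point spread function $\psi\in\mathcal S$ is unknown. This includes recovery of the initial state in the ordinary or fractional heat equation, on the line or the circle, when the elapsed time and the fractional order are unknown. Indeed, symmetric stable densities belong to $\mathcal S$ [9].

Let the $\xi_i$ be independent, centred and normal with variances at most a known $\sigma^2$. By a union bound, with probability at least $1-\alpha$ the average of the $Y_i$ over every block of $m$ consecutive design points is within
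$$\sigma\sqrt{2\log(n(n+1)/\alpha)/m}$$
of its mean. Say that one block dominates another at contrast $\rho$ if its lower bound exceeds $\rho$ times the upper bound of the other. Then theorem 3(a) holds for $\theta$ with the same proof. No condition on the design is needed.

## 6. Discussion

For symmetric unimodal errors, sufficiently prominent peaks of the observed density prove the existence of modes of the target, whatever the error density may be. Formula (4) gives the exact relation between the number of peaks, their contrast and the number of modes in a bounded region of interest. On the whole line, the count remains undetermined by one peak when $k\geqslant2$ and $2\leqslant\rho<\rho_2$.

Validity over all of $\mathcal S$ has a cost. If $\psi$ is known, deconvolution methods can detect modes which are shallow in $g$ or invisible in it, and our procedure cannot.

Our thresholds are optimal among criteria based on the number and contrast of consecutive peaks. We do not claim optimality among all tests, since the positions and widths of the peaks carry further information. For example, if $f$ is unimodal with mode $\mu$, then by Wintner's theorem [25] the function $g(\mu+x)+g(\mu-x)$ is nonincreasing for $x>0$. It remains open how far such geometric restrictions, or a bound on the error variance, can lower the contrast required for a given configuration.
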